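# Utility Functions for Optimal Anonymization with Little Leakage under High-Entropy Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A table is often published by fixing a privacy requirement and releasing the generalization that maximizes a utility function. Fang and Chang showed that optimality itself leaks information, and asked whether any utility function can be used securely in this framework. We give a positive answer for cell suppression, on tables with at least logarithmically many attributes, against adversaries who are sufficiently uncertain about the suppressed symbols. Suppose that each suppressed symbol can be predicted from the earlier ones with probability at most $p$. We construct a utility function under which knowledge of optimality changes the adversary's belief by at most $\varepsilon$. This holds for every table, and for every requirement that implies $k$-anonymity and is preserved when blocks are merged. The optimum has at most $1/(1-p^{k-1})+\eta$ times the minimum number of stars, plus logarithmically many per generalized tuple. No deterministic algorithm achieves a factor below $1/(1-p^{k-1})$. A second utility function tolerates arbitrary beliefs of any fixed min-entropy rate above $1/k$. It costs a constant factor and logarithmic additive terms when blocks split into groups of bounded size, and the rate $1/k$ cannot be lowered. The constructions are probabilistic, and we make no claim about running time.

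**Key words:** Data publishing, k-anonymity, ℓ-diversity, utility function, downcoding

## 1 Introduction

A publisher of personal data must hide enough to protect individuals and keep enough to make the data useful. The usual compromise is an optimization problem. A privacy requirement, such as $k$-anonymity [15] or $\ell$-diversity [10], is the constraint, and a *utility function*, such as minus the number of `*`'s, is the objective. Fang and Chang [4] pointed out a flaw in this framework. An adversary can discard every way of filling in the stars for which the published table would not have been optimal, and what remains may be a single table. They closed by asking whether some choice of utility function and privacy requirement is secure.

To see the flaw and a possible repair, consider Table 1(a). Its 2-anonymized generalization with the fewest stars is Table 1(b). If the two hidden bits were equal, no star would have been needed, so the adversary recovers the original set of tuples. Now change the utility function so that it heavily penalizes suppressing only a part of either half of a word. The optimum becomes Table 1(c). It is the optimum for 12 of the 16 ways of filling in its stars, so knowing that it is optimal excludes much less.

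**Table 1.** (a) An original table. (b) The optimum for the number of stars. (c) The optimum when halves are suppressed as units.

| (a) | (b) | (c) |
|---|---|---|
| `0000` | `000*` | `00**` |
| `0001` | `000*` | `00**` |
| `1111` | `1111` | `1111` |
| `1111` | `1111` | `1111` |

Longer units reduce the leakage further, but multiply the number of stars by their length. In this paper, we replace the units by a code. The utility function still counts stars, but it accepts only certain sets of starred positions. The publisher remains deterministic, has no secret, and releases an exact optimum. For tables with $n$ tuples and $d$ non-sensitive attributes over $q$ symbols, with $d$ at least logarithmic, we obtain three results.

1. *One utility function serves every requirement* that implies $k$-anonymity and is preserved by merging blocks (Theorem 1). If the adversary can predict each hidden symbol with probability at most $p$, optimality changes his belief by at most $\varepsilon$. The price is a factor arbitrarily close to $1/(1-p^{k-1})$, plus $O(\log(nd/\varepsilon))$ stars per generalized tuple. For the uniform belief on bits, this factor is $2$ when $k=2$, $16/15$ when $k=5$, and $512/511$ when $k=10$.

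2. *Side information can be tolerated* (Theorem 3). For each $h>1/k$ there is a utility function such that a published table with $N$ stars is optimal for all but $q^{hN}$ of the $q^N$ ways of filling it in. This prevents the inversions found in [4]. With enough stars, it also bounds the disclosure to an adversary who knows his victim's quasi-identifier. The cost is bounded when blocks split into small groups. For $k$-anonymity with fixed $k$ and $d\ge n^{\Omega(1)}$, it is a constant times the minimum, plus $O(\log n)$ stars in total.

3. *Both constants are best possible* (Theorem 6). No deterministic algorithm, inside or outside the framework, improves the factor $1/(1-p^{k-1})$, or improves the rate $1/k$ at a constant factor.

These results need the adversary to be uncertain about the hidden symbols, as he is in the random-worlds model, where all tables are equally likely. They do not cover an adversary who knows, or can nearly predict, all the non-sensitive values. They also do not make $k$-anonymity a stronger requirement. They say that the optimization takes almost nothing away from the protection that the published table appears to give.

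Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 formulates security, gives a simple example, and proves the three results. Section 5 concludes.

## 2 Related Work

Sweeney [15] introduced $k$-anonymity and Machanavajjhala et al. [10] introduced $\ell$-diversity. We use the cell suppression model of Meyerson and Williams [11]. Wong et al. [16], Zhang et al. [19], and Fang and Chang [4] observed that knowledge of the algorithm can defeat such requirements. Cohen [1] showed that, for certain distributions and hierarchies, every minimal hierarchical $k$-anonymizer allows generalized entries to be recovered. He calls this *downcoding*. Our utility functions do not always reward the removal of a star, so their optima need not be minimal.

Most known defenses concern the sensitive attribute. Xiao et al. [18] and Jin et al. [6] design diversification algorithms that stay safe when the algorithm is public, and Cormode et al. [2] bound the gain from knowing certain algorithms. The adversary in these works knows the non-sensitive values, so their setting and ours are incomparable. Li et al. [9] obtain differential privacy from sampling and a data-independent recoding. To our knowledge, no earlier method protects the suppressed entries against knowledge of the algorithm while approximating the minimum number of stars on every table. The limits of the random-worlds assumption are discussed by Kifer [8].

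Several of our ingredients come from elsewhere. Our unpredictable beliefs are the sources of Santha and Vazirani [14], and security for high-entropy secrets follows Russell and Wang [13] and Dodis and Smith [3]. Lemma 2 uses the random coding idea behind codes for memories with defective cells [5]: some stars are forced, and the rest are chosen so that the whole set can be recognized from a random part of it. Lemma 4 builds a design in the greedy manner of Nisan and Wigderson [12]. Hiding real positions among chaff is familiar from the fuzzy vault [7].

## 3 Background and Notations

### 3.1 Generalization

A table $T$ has $n\ge 2$ tuples. Each tuple consists of a *word* of $d$ non-sensitive symbols from an alphabet of size $q\ge2$, and a sensitive value. Write $[d]=\{1,\dots,d\}$.

A *mask* is a set of cells $A\subseteq[n]\times[d]$. The generalization $T[A]$ replaces these cells by `*`, and keeps the sensitive values and the order of the rows. The *star set* of tuple $i$ is $\{j:(i,j)\in A\}$, and the tuple is *generalized* if this set is not empty. A *block* is a maximal set of tuples with the same generalized word. A *completion* of $T[A]$ is any of the $q^{|A|}$ tables obtained by filling in its stars.

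### 3.2 Privacy Requirement

A *requirement of order $k$*, where $k\ge2$, is a collection of multisets of sensitive values, called *acceptable*. Each must have at least $k$ elements, and the multiset union of two acceptable multisets must be acceptable. Examples are $k$-anonymity, entropy $\ell$-diversity with $k=\ell$, and the conjunction of $k$-anonymity with $\ell$-diversity.

A generalized table is *admissible* if the sensitive values of every block are acceptable. We consider only tables that have an admissible generalization. By closure under union, the fully suppressed table is then admissible.

An admissible table is *$K$-splittable* if its blocks can be partitioned into acceptable *groups* of at most $K$ tuples. For $k$-anonymity, every admissible table is $(2k-1)$-splittable. For the version of $\ell$-diversity that bounds each frequency by $1/\ell$, every admissible table is $(2\ell-1)$-splittable [17]. We claim no such bound for entropy $\ell$-diversity.

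### 3.3 Utility Function

Let $\mathcal A$ be a family of masks that contains the full mask $[n]\times[d]$. All our utility functions have the form

$$U_{\mathcal A}(T[A])=\begin{cases}-|A| & \text{if } A\in\mathcal A,\\ -(nd+1)&\text{otherwise.}\end{cases}\tag{1}$$

When $\mathcal A$ contains all masks, this is the utility function used in [4].

### 3.4 Optimal Generalized Table

Let $\mathcal G(T)$ be an admissible generalization of $T$ that maximizes $U_{\mathcal A}$, with ties broken by any fixed rule. Its mask always lies in $\mathcal A$. Put

$$\mathcal G^{-1}(T^*)=\{T\mid \mathcal G(T)=T^*\}.$$

We write $\mathrm{OPT}(T)$ for the least number of stars in an admissible generalization of $T$, over all masks.

**Remarks.** Tuples are generalized individually, so two published words may describe overlapping sets. This is standard for cell suppression, but it is more permissive than the formal definition in [4], where generalized values form a partition. Rows carry no names, and may be shuffled before $\mathcal G$ is applied.

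## 4 Controlling the Leakage

### 4.1 Formulation of Security

An adversary who takes $T^*$ at face value conditions his prior on the original being a completion of $T^*$. Following [4], we call the result his *posterior belief* $\beta$. If he also knows that $T^*$ is optimal, he conditions $\beta$ on $\mathcal G^{-1}(T^*)$ and obtains the *enhanced belief* $\gamma$.

We say that $T^*$ is *$\varepsilon$-secure against $\beta$* if $\beta(\mathcal G^{-1}(T^*))\ge1-\varepsilon$. In that case every event $E$ satisfies

$$\gamma(E)\le\frac{\beta(E)}{1-\varepsilon}\qquad\text{and}\qquad|\gamma(E)-\beta(E)|\le\varepsilon. \tag{2}$$

The event may involve other unknowns, such as the row that belongs to a given person.

A belief is *$p$-unpredictable* if the starred cells can be ordered so that each one, conditioned on the earlier ones, takes any given symbol with probability at most $p$. The uniform belief has $p=1/q$. Correlations are allowed. For example, it suffices that under the prior no non-sensitive symbol can be guessed with probability above $p$ from the rest of the table.

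We say that $T^*$ can be *partially inverted* if one or more of its stars can be filled in, giving a table $T_0^*$, so that every table in $\mathcal G^{-1}(T^*)$ is a completion of $T_0^*$ after reordering its rows. This is the kind of inversion exhibited in [4].

### 4.2 Example: Suppressing Whole Segments

Let $r=\lceil\log_{1/p}(n^2d/\varepsilon)\rceil$ and suppose $d\ge r$. Divide the columns into segments of length between $r$ and $2r$. Let $\mathcal A$ consist of the masks in which every star set is a union of segments.

Draw a completion of an optimum $T^*$ from a $p$-unpredictable belief. Consider two tuples and a segment that is starred in at least one of them. For the tuples to agree on the segment, $r$ hidden cells must each match a symbol that is already known when the cell is reached. This has probability at most $p^r$.

Hence, with probability at least $1-\varepsilon$, every starred segment is filled with a string that no other tuple has there. Every admissible generalization with a mask in $\mathcal A$ must then suppress all these segments again, so $T^*$ is the unique optimum. Thus $T^*$ is $\varepsilon$-secure. Rounding star sets up to whole segments shows that it has at most $2r\cdot\mathrm{OPT}(T)$ stars.

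### 4.3 General Result for Unpredictable Beliefs

We now replace the logarithmic factor by a constant. Throughout, let

$$\theta=1-p^{k-1}.$$

**THEOREM 1** *Fix $k\ge2$, $0<p<1$ and $\eta>0$. There is a constant $C$ such that, whenever $n\ge k$, $0<\varepsilon<1$ and $d\ge C\ln(nd/\varepsilon)$, some utility function of the form (1) has the following properties. For every requirement of order $k$ and every table $T$, with $T^*=\mathcal G(T)$:*

*(a) $T^*$ is $\varepsilon$-secure against every $p$-unpredictable belief.*

*(b) If $T$ has an admissible generalization with $u$ stars and $g$ generalized tuples, then the number of stars in $T^*$ is at most*

$$\Big(\frac1\theta+\eta\Big)u+Cg\ln\frac{nd}{\varepsilon}.$$

**Proof:**

We will choose a family $\mathcal S$ of subsets of $[d]$, and let $\mathcal A$ consist of the masks whose star sets all lie in $\mathcal S$.

For sets $S_1,\dots,S_k\subseteq[d]$, let $t_j$ be the number of them that contain $j$. Their *trace* is the random set $V$ that contains each $j$ independently with probability $1-p^{\min(t_j,k-1)}$. A set $S\in\mathcal S$ is a *rival* of $(S_1,\dots,S_k)$ if

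$$|S|\le\frac1k\sum_i|S_i|\qquad\text{and}\qquad S\ne S_i\ \text{ for some } i.$$

The following lemma supplies the family.

**LEMMA 2** *Let $r=\lceil C_0\ln(nd/\varepsilon)\rceil\le d$, where $C_0=C_0(k,p,\eta)$ is large enough. There is a family $\mathcal S$ containing $\emptyset$ and $[d]$ such that:*

*(i) every nonempty $X\subseteq[d]$ lies in a member of size at most $(1/\theta+\eta)|X|+2r$;*

*(ii) for all $S_1,\dots,S_k\in\mathcal S$, their trace lies in some rival with probability at most $\varepsilon n^{-k}$.*

*Proof of Lemma 2.* Choose $0<\alpha<\theta/4$, and then $0<\kappa\le\alpha$, such that

$$\frac{1}{(\theta-3\alpha)(1-\alpha)}\le\frac1\theta+\eta,\qquad 2\kappa+\frac{4\kappa}{\alpha}\ln\frac{e}{2\kappa}\le\frac\alpha8.$$

Put $\rho=\kappa r$. A *level* is a positive multiple $s$ of $r$ with $s\le(1-\alpha)d$. For a level $s$, let

$$v=\lfloor(\theta-3\alpha)s\rfloor,\qquad M=\binom{d-v}{s-v},\qquad\Lambda=(d/s)^{\alpha s}.$$

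Since $\ln(d/s)\ge\alpha$, we have $\Lambda\ge e^{\alpha^2r}$.

A set of size $v$ lies in exactly $M$ sets of size $s$. Adding one element to a set of size $i<s$ multiplies its number of supersets of size $s$ by $(s-i)/(d-i)\le s/d$. Therefore $M\ge\Lambda$, and

$$\text{a set of size at least }(\theta-2\alpha)s\text{ lies in at most }M/\Lambda\text{ sets of size }s.\tag{3}$$

Give the $s$-sets the metric $|S\setminus S'|$. We use the bound $\sum_{i\le y}\binom mi\le(em/y)^y$ for $0<y\le m$. Since $2\rho\le2\kappa s$, a ball of radius $2\rho$ has at most

$$\Big(\frac e{2\kappa}\Big)^{2\kappa s}\Big(\frac{ed}{2\kappa s}\Big)^{2\kappa s}\le\Lambda^{1/8}\tag{4}$$

elements, by the choice of $\kappa$.

At every level, mark each $s$-set independently with probability $\lambda=\Lambda^{1/2}/M\le\Lambda^{-1/2}$. Keep a marked set if no other marked $s$-set is within distance $\rho$ of it. Let $\mathcal S$ consist of the kept sets, $\emptyset$ and $[d]$. Different sizes in $\mathcal S$ differ by at least $\min(r,\alpha d)\ge\rho$. Hence

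$$S,S'\in\mathcal S,\quad S\ne S',\quad|S|\le|S'|\quad\Longrightarrow\quad|S'\setminus S|\ge\rho.\tag{5}$$

We show that each of (i) and (ii) fails with probability less than $1/2$.

*Property (i).* Fix a level and a set of size $v$. By (4), we can select $M/\Lambda^{1/8}$ or more of its supersets of size $s$ with pairwise distances above $2\rho$. Each is kept with probability at least $\lambda(1-\lambda\Lambda^{1/8})\ge\lambda/2$. These events depend on disjoint balls, so they are independent. The probability that none occurs is at most $\exp(-\Lambda^{3/8}/2)$, which is at most $e^{-3d}$ for large $C_0$. Thus, except with probability $d2^de^{-3d}<1/2$, every $v$-set at every level lies in a kept set.

Given $X$, let $s$ be the least multiple of $r$ with $(\theta-3\alpha)s\ge|X|$. If $s$ is a level, then $|X|\le v$ and $X$ lies in a member of size $s$. Otherwise we use $[d]$, whose size is below $s/(1-\alpha)$. Since $s\le|X|/(\theta-3\alpha)+r$, property (i) follows.

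*Property (ii).* Before marking, fix arbitrary sets $S_1,\dots,S_k\subseteq[d]$, with trace $V$, and fix a level $s$. Call a set $S$ *far* if $|S_i\setminus S|\ge\rho$ for some $i$. Each element of $S_i$ is absent from $V$ with probability at most $p$, so $\Pr[V\subseteq S]\le p^\rho$ for far $S$. Define

$$Z_s=\sum_{\substack{S\text{ marked and far}\\|S|=s}}\Pr_V\big[V\subseteq S\text{ and }|V|\ge(\theta-2\alpha)s\big].$$

As a function of the marks, $Z_s$ is a sum of independent terms in $[0,p^\rho]$. By (3), its mean is at most $\lambda M/\Lambda=\Lambda^{-1/2}$. From $e^y\le1+2y$ on $[0,1]$ we get $\mathbb E\exp(Z_s/p^\rho)\le\exp(2\Lambda^{-1/2}/p^\rho)$. By Markov's inequality,

$$Z_s\le2\Lambda^{-1/2}+2kd\,p^\rho\tag{6}$$

except with probability $e^{-2kd}$. Since $d2^{kd}e^{-2kd}<1/2$, with probability above $1/2$ the bound (6) holds for all levels and all choices of $S_1,\dots,S_k$.

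Assume this, and take $S_1,\dots,S_k\in\mathcal S$, of average size $a$. Every rival $S$ is far. Indeed, if some $S_i$ is larger than $S$, we apply (5) to it. Otherwise all the $S_i$ have size $|S|$, and we apply (5) to one that differs from $S$. In particular, $[d]$ is never a rival, and if $\emptyset$ is a rival then it contains $V$ with probability at most $p^\rho$.

Every other rival belongs to a level $s\le a$. Concavity of $1-p^t$ gives $1-p^{\min(t,k-1)}\ge\theta t/k$ for $0\le t\le k$. Hence $\mathbb E|V|\ge\theta a\ge\theta s$, and the Chernoff bound gives

$$\Pr\big[|V|<(\theta-2\alpha)s\big]\le\Pr\big[|V|<(1-2\alpha)\mathbb E|V|\big]\le e^{-2\alpha^2\theta r}.$$

Summing over the levels, $V$ lies in a rival with probability at most

$$p^\rho+d\big(e^{-2\alpha^2\theta r}+2e^{-\alpha^2r/2}+2kd\,p^\rho\big).$$

For large $C_0$ this is at most $\varepsilon n^{-k}$. This proves the lemma.

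We return to the theorem, and choose $C$ so that $2r\le C\ln(nd/\varepsilon)$.

*Part (b).* For each nonempty $X$, fix one superset given by (i). In the given generalization, replace every nonempty star set by its chosen superset. Equal words remain equal, so blocks can only merge and the table stays admissible. Its mask lies in $\mathcal A$ and has at most $(1/\theta+\eta)u+2rg$ cells. The optimum has no more.

*Part (a).* Let $S_i$ be the star set of tuple $i$ in $T^*$, and draw a completion $T'$ from a $p$-unpredictable belief. For a set $I$ of $k$ tuples, let $D_I$ be the set of columns in which these tuples are not all equal in $T'$.

We first compare $D_I$ with the trace of $(S_i)_{i\in I}$. In each column $j$, choose a reference cell among the rows of $I$. Take an unstarred cell if there is one, and otherwise the earliest starred cell in the order of the belief. This leaves $\min(t_j,k-1)$ other starred cells in these rows.

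Reveal all starred cells in order. Each of these other cells equals its reference with conditional probability at most $p$. By sequential coupling, the indicators of these matches are bounded above by independent Bernoulli$(p)$ variables. The columns in which some such variable is zero are distributed as the trace, and they all belong to $D_I$.

By (ii) and a union bound, with probability at least $1-\varepsilon$ no $D_I$ lies in a rival of $(S_i)_{i\in I}$. We claim that $T^*$ is then the unique optimum of $T'$.

Take any admissible generalization of $T'$ with mask in $\mathcal A$, and a block $B$ of it with star set $S$. For every $k$-subset $I\subseteq B$ we have $D_I\subseteq S$, so $S$ is not a rival. Thus

$$|S|\ge\frac1k\sum_{i\in I}|S_i|,$$

with equality only if $S_i=S$ for all $i\in I$. Since $|B|\ge k$, we can average over $I$. This gives $|B||S|\ge\sum_{i\in B}|S_i|$, with equality only if $S_i=S$ throughout $B$. Summing over the blocks, the generalization either equals $T^*$ or has more stars. □

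### 4.4 General Result for Adversaries with Side Information

The attack on $\ell$-diversity in [4] assumes that the victim's quasi-identifier is known. Some hidden symbols are then predictable, and Theorem 1 need not apply. We handle this by coding across the whole table instead of within each tuple.

**THEOREM 3** *Fix $K\ge k\ge2$ and $1/k<h<1$. There is a constant $C$ such that, whenever $n\ge k$, $d\ge C\ln n$ and $0\le N_0\le nd$, some utility function of the form (1) has the following properties. For every requirement of order $k$ and every table $T$, if $T^*=\mathcal G(T)$ has $N$ stars, then:*

*(a) $N\ge N_0$, and at most $q^{hN}$ completions of $T^*$ lie outside $\mathcal G^{-1}(T^*)$.*

*(b) $T^*$ cannot be partially inverted.*

*(c) If $T$ has a $K$-splittable generalization with $u$ stars and $g$ generalized tuples, then*

$$N\le C\Big(u+g\,\frac{\ln n}{\ln(d/\ln n)}+N_0+\ln n\Big).$$

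Since $g\le u$, part (c) gives $N=O(\mathrm{OPT}(T)+N_0+\ln n)$ for $k$-anonymity when $d\ge n^{\Omega(1)}$.

**Proof:**

Let $H$ be the binary entropy function. Choose $0<\delta<\min(1/6,(1-h)/2)$ with $3\delta+H(3\delta)\le(h-1/k)/2$. Put $\zeta=\delta/(4K)$ and $c_0=e^{-4/\zeta}$. Let $r=\lceil C_0\ln n\rceil$, with $C_0$ so large that

$$r\ge8\ln n,\qquad r\ge1/\delta,\qquad\frac{k\log_2n}{r}\le\frac{h-1/k}{2}.$$

For large $C$ we have $r\le c_0d$ and $\ln(d/r)\ge\frac12\ln(d/\ln n)$.

A *level* is now a number $W=\max(N_0,Kr)\,(3/\delta)^j$, with $j\ge0$ an integer, such that $W\le c_0nd/2$. For a level $W$, put

$$w=\max(r,\lceil W/n\rceil)\le c_0d,\qquad x=\ln(d/w)\ge4/\zeta.$$

A *template* at this level is a pair $(B,\Pi)$, where

- $B$ is a mask with at most $\zeta W$ cells, lying in at most $\zeta Wx/w$ rows;
- $\Pi$ is a collection of disjoint nonempty groups of at most $K$ rows each, whose union $R$ satisfies $W\le|R|w\le2W$.

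A *chaff* for the template is a mask $F$ obtained by choosing $w$ columns for each group of $\Pi$ and starring them in all rows of that group. Thus $|F|=|R|w$.

**LEMMA 4** *One chaff can be chosen for each template at level $W$ so that the chaffs of any two templates share at most $\delta W$ cells.*

*Proof of Lemma 4.* We first count the templates. Let $y=\min(n,\lfloor\zeta Wx/w\rfloor)$. There are at most $n^y\le e^{yw}$ choices of $y$ rows containing $B$. Given these rows, the number of choices of $B$ is at most

$$\sum_{i\le\zeta W}\binom{yd}{i}\le(d/w)^{\zeta W}(1+w/d)^{yd}\le e^{\zeta Wx+yw}.$$

So there are at most $e^{3\zeta Wx}$ masks $B$. We can describe $\Pi$ by listing each row of $R$ with the first row of its group. This gives at most $(n^2+1)^{2W/w}\le e^W$ choices.

Treat the templates one at a time. For the current template, draw the $w$ columns of each group uniformly without replacement, independently between groups. There are at most $2W$ draws.

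An earlier chaff $F'$ occupies at most $Kw$ columns in the rows of a given group. Call a draw a *hit* if it is one of these columns. Any $j$ specified draws are all hits with probability at most $(Ke^{-x})^j$, and $Ke^{-x}\le1$. Each hit accounts for at most $K$ shared cells, so $|F\cap F'|>\delta W$ requires more than $4\zeta W$ hits. Since $K^{4\zeta}\le2$, this has probability at most

$$2^{2W}(Ke^{-x})^{4\zeta W}\le8^We^{-4\zeta Wx}.$$

The sum over all earlier templates is at most $(8e\cdot e^{-\zeta x})^W\le(8e^{-3})^W<1$. Hence a suitable chaff exists, which proves the lemma.

Let $\mathcal A$ consist of the full mask and the masks $B\cup F$, for all templates at all levels. A mask at level $W$ has between $W$ and $3W$ cells, so $N\ge N_0$. Two masks at the same level share at most $\delta W+2\zeta W\le2\delta W$ cells. A mask at a lower level has at most $\delta W$ cells. Every mask other than the full one has at most $3c_0nd/2\le\delta nd$ cells. Therefore

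$$|A\cap A'|\le2\delta\max(|A|,|A'|)\qquad\text{for distinct }A,A'\in\mathcal A.\tag{7}$$

*Part (a).* Write the mask of $T^*$ as $A=B\cup F$. For the full mask, take $B=\emptyset$, $F=A$ and $R=[n]$. In all cases $|B|\le\delta N$ and $|R|\le N/r$.

Suppose that a completion $T'$ has an optimum $T'[A']$ with $A'\ne A$. Then $|A'|\le N$. By (7), the set $E=B\cup(A\cap A')$ has at most $3\delta N$ cells. We describe $T'$ by the following data.

1. The subset $E$ of $A$ and the symbols in it. There are at most $2^{H(3\delta)N}q^{3\delta N}$ choices.

2. For each row of $R$, a list of $k-1$ other rows in its block of $T'[A']$, called its companions. There are at most $n^{kN/r}$ choices.

3. At most $N/k$ further symbols, determined as follows. Join each cell $(i,j)\in A\setminus E$ to the cells $(i',j)$, for all companions $i'$ of $i$. Since $(i,j)\notin A'$, joined cells hold equal symbols. If a component of this graph contains a cell outside $A\setminus E$, its symbol is known from $T^*$ or from item 1. Every other component consists of at least $k$ cells of $A\setminus E$. We record one symbol for each such component.

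These data determine $T'$. As $q\ge2$, the number of such completions is at most

$$2^{H(3\delta)N}\,q^{3\delta N}\,n^{kN/r}\,q^{N/k}\le q^{hN}.$$

*Part (b).* Suppose that $T_0^*$ fills a star in column $j$ with the symbol $a$. This column of $T^*$ has at most $|B|+|R|\le2\delta N$ stars. Fill all of them with one symbol other than $a$. At least $q^{(1-2\delta)N}>q^{hN}$ completions extend this choice, so one of them lies in $\mathcal G^{-1}(T^*)$. It has fewer occurrences of $a$ in column $j$ than $T_0^*$ displays. Hence no reordering of it is a completion of $T_0^*$.

*Part (c).* Let $W$ be the least number of the form $\max(N_0,Kr)(3/\delta)^j$, $j\ge0$, with

$$W\ge\frac u\zeta\qquad\text{and}\qquad W\ge\frac{gr}{\zeta\ln(d/r)}.$$

It suffices to show $N=O(W)$. If $W$ is not a level, then $N\le nd<2W/c_0$.

Otherwise, let $B$ be the mask of the given generalization. It has at most $\zeta W$ cells. Form $\Pi$ by taking acceptable groups of this generalization until $|R|w\ge W$, which is possible because $nw\ge W$. There are two cases.

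- If $w=r$, then $|R|w\le W+Kr\le2W$, and $g\le\zeta Wx/w$ by the choice of $W$.
- If $w>r$, then $w\le2W/n$. Hence $|R|w\le2W$ and $\zeta Wx/w\ge n\ge g$.

So $(B,\Pi)$ is a template. Let $F$ be its chaff. Each acceptable group has a single generalized word in $T[B\cup F]$. The blocks of this table are therefore unions of acceptable groups, and it is admissible. It follows that $N\le3W$. □

**COROLLARY 5** *Use the utility function of Theorem 3, and let $0<\varepsilon<1$.*

*(a) $T^*$ is $\varepsilon$-secure against every belief that gives each completion probability at most $\varepsilon q^{-hN}$.*

*(b) Every assignment of symbols to fewer than $(1-h)N$ starred cells extends to a table in $\mathcal G^{-1}(T^*)$.*

*(c) Suppose $N_0\ge(md+\log_q(1/\varepsilon))/(1-h)$. Let a random-worlds adversary know the complete words of $m$ individuals in the table. For each of these individuals $z$ and each sensitive value $\sigma$, his beliefs that $z$ has value $\sigma$ satisfy $\gamma_{z,\sigma}\le\beta_{z,\sigma}/(1-\varepsilon)$.*

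**Proof:**

Parts (a) and (b) follow by counting from Theorem 3(a). For (c), condition on the rows that the $m$ individuals occupy. The belief is then uniform on at least $q^{N-md}\ge q^{hN}/\varepsilon$ completions, so it gives $\mathcal G^{-1}(T^*)$ probability at least $1-\varepsilon$. Average over the rows and apply (2). □

Part (b) involves no prior. Part (c) limits partial disclosure, in the sense of [4], to a factor $1/(1-\varepsilon)$, for $O(md+\log(1/\varepsilon))$ extra stars in the whole table.

### 4.5 Lower Bounds

In this section $\mathcal G$ is any deterministic algorithm, not necessarily one that optimizes a utility function.

**THEOREM 6** *Fix a requirement of order $k$. Suppose that on every table $T$ with $n$ tuples and $d$ non-sensitive attributes, $\mathcal G$ returns an admissible generalization with at most $c\cdot\mathrm{OPT}(T)+b$ stars, where $c\ge1$ and $b\ge0$. Let $T^*$ be a $k$-splittable output with $N$ stars.*

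*(a) Let $1/q\le p<1$ and $c<1/\theta$, and put $\tau=(1/c-\theta)/2$. If $N\ge b/\tau$, there is a $p$-unpredictable belief $\beta$, uniform when $p=1/q$, such that $\beta(\mathcal G^{-1}(T^*))\le e^{-2\tau^2N/k}$.*

*(b) If $N>b$, then at least $q^{N/k}$ completions of $T^*$ lie outside $\mathcal G^{-1}(T^*)$.*

*(c) Let $k$ divide $n$. For entropy $k$-diversity, there is a $k$-splittable output with $N=nd$. For $k$-anonymity, if $d\ge16\ln n$ and $b<kd/16$, there is one with $N\ge k\lfloor d/(16c)\rfloor$.*

**Proof:**

The groups of $T^*$ have exactly $k$ tuples. Its stars therefore fall into $N/k$ *units*, each consisting of the $k$ cells of one group in one column. A completion can be made admissible by suppressing just its non-constant units.

*Part (a).* Fill the units independently. In each unit the first symbol is uniform. Each further symbol independently copies the first with probability $p$, and is otherwise uniform among the other $q-1$ symbols. This belief is $p$-unpredictable, and each unit is non-constant with probability $\theta$.

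A completion $T'\in\mathcal G^{-1}(T^*)$ must satisfy $\mathrm{OPT}(T')\ge(N-b)/c\ge(\theta+\tau)N$. So at least a fraction $\theta+\tau$ of its units are non-constant. Hoeffding's inequality gives the bound.

*Part (b).* The $q^{N/k}$ completions in which every unit is constant have $\mathrm{OPT}=0$. Their outputs have at most $b<N$ stars.

*Part (c).* For entropy $k$-diversity, use exactly $k$ sensitive values, equally often. An acceptable block contains them equally often, so it splits into acceptable groups of size $k$. Give the word $1^d$ to the tuples with the first value, and $0^d$ to the others. Every block must then be fully suppressed.

For $k$-anonymity, take $n/k$ binary words with pairwise distances at least $d/4$. Random words have this property with positive probability, since a pair fails with probability at most $e^{-d/8}\le n^{-2}$. Repeat each word $k$ times to form a cluster, and flip $u=\lfloor d/(16c)\rfloor$ bits of one tuple. Then $\mathrm{OPT}\le ku$, so the output has fewer than $kd/8$ stars. A block that meets two clusters would need at least $kd/8$ stars. Hence the blocks are the clusters, and $N\ge ku$. □

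Theorem 1 has additive term $b=O(n\ln(nd/\varepsilon))$, and Theorem 3 has $b=O(n\ln n+N_0)$. For entropy $k$-diversity with $k$ sensitive values, Theorem 6 applies as soon as $b=o(nd)$. For $k$-anonymity, it applies when $b=o(d)$. Thus, for $p\ge1/q$, the factor in Theorem 1 cannot be lowered below $1/\theta$, and the exponent in Theorem 3 cannot be lowered below $1/k$.

## 5 Conclusion

For cell suppression on tables with enough attributes, and for adversaries with enough uncertainty about the suppressed symbols, the leakage caused by optimality can be made arbitrarily small by changing the utility function alone. Up to logarithmic additive terms, the worst-case price against $p$-unpredictable beliefs is the factor $1/(1-p^{k-1})$, and deterministic algorithms outside the framework do no better. When blocks split into bounded groups, a constant factor buys security against arbitrary beliefs of min-entropy rate above $1/k$, and this rate is the threshold.

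We do not know whether the logarithmic terms can be removed, or whether the sharp factor can be attained by an efficiently computable utility function. General hierarchies, and generalized domains that must form a partition, are also left open.
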